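# On commutative algebras of quasi-Toeplitz matrices and the group of a random walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the step polynomial of a nearest-neighbour walk in the $d$-dimensional orthant, with nonnegative weights and steps not contained in a half-space. The transition matrix is a $d$-level quasi-Toeplitz matrix with symbol $S$, whose corrections describe the behaviour at the boundary. We determine when corrections of finite range can be chosen so that this matrix commutes with $d$ matrices of the same kind having algebraically independent symbols. This happens if and only if the group of the walk is finite and, in the metric defined by the covariance, all dihedral angles of the orthant have the form $\pi/m$. In that case we construct explicit commutative algebras, depending on $\alpha\in\mathbb C^d$, which extend the banded part of the algebras $\mathcal P_\alpha$ of Bini and Meini. For $d=2$, commutation up to a compact operator is possible exactly when the group is finite. For $d=1$, banded Toeplitz matrices have commuting compact perturbations exactly when their symbols are polynomials in a single Laurent polynomial.

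## 1 Introduction

In this paper we determine which nearest-neighbour walks in an orthant admit a transition matrix that lies in a large commutative algebra of quasi-Toeplitz matrices.

A quasi-Toeplitz (QT) matrix is the sum of a semi-infinite Toeplitz matrix $T(a)$ and a compact correction. In computations with such matrices, much of the work goes into the corrections created by products and inverses [2]. Bini and Meini [3] showed that, for symmetric symbols, one can choose the correction so that the resulting map $a\mapsto P_\alpha(a)$ is multiplicative. Operations on matrices then become operations on functions. If the blocks of a walk in the quarter plane lie in their algebra $\mathcal P_\alpha$, the transition matrix commutes with $I\otimes P_\alpha(z+z^{-1})$, and the quadratic matrix equation of the walk becomes scalar.

Symmetry is a strong assumption on a queueing model. One would like to know whether other corrections, adapted to the walk, can produce a comparable structure without it.

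More precisely, call *step polynomial* a Laurent polynomial
$$S(x)=\sum_{\gamma\in\{-1,0,1\}^d}p_\gamma x^\gamma,\qquad p_\gamma\ge0,$$
whose steps, the $\gamma$ with $p_\gamma>0$, do not lie in a closed half-space bounded by a hyperplane through the origin. Let $\mathcal Q_d$ be the algebra of banded $d$-level QT matrices. It contains the transition matrix of every walk with bounded jumps which is homogeneous along each face of the orthant, apart from boundary layers of finite width. We call $A\in\mathcal Q_d$ *integrable* if it commutes with $d$ matrices of $\mathcal Q_d$ having algebraically independent symbols.

Two classical objects are attached to $S$. The first is the group $G$ of the walk [6, 12], generated by $d$ birational involutions which preserve $S$. The second is the set of dihedral angles $\theta_{ij}$ of the orthant, measured after the drift has been removed and the covariance made equal to the identity [14]. Our main result, Theorem 3, is the following.

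> *Some matrix of $\mathcal Q_d$ with symbol $S$ is integrable if and only if $G$ is finite and every $\theta_{ij}$ has the form $\pi/m_{ij}$ with $m_{ij}$ an integer.*

The negative half covers all boundary behaviours in $\mathcal Q_d$, including those with complex weights. The positive half is constructive. It gives algebras depending on $\alpha\in\mathbb C^d$, where $\alpha=0$ corresponds to the walk killed at the boundary and $\alpha=(1,\dots,1)$ to the walk reflected coordinate by coordinate.

In the quarter plane the two conditions have separate meanings. By Theorem 2, $G$ is finite exactly when a second matrix, with symbol independent of $S$, commutes with the transition matrix up to a compact operator. The angle then decides whether, for suitable boundary behaviour, the commutator can be made zero in $\mathcal Q_2$. For instance, this is possible for the symbol of two queues in tandem, and impossible for the symbols of Kreweras and Gessel, although all three groups are finite. Both results rest on Theorem 1, which settles the one-level problem for any bandwidth and arbitrary compact corrections.

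Several ingredients have a history. For Weyl groups, the alternating sums of Section 6 are those of the reflection principle [13]; see also [7], and [18] for commuting operators on Weyl chambers. Orbit sums for walks in the quarter plane are used in [6, 15]. Walks with finite group have been classified in low dimension in [10, 11, 15]. Section 5, which is auxiliary, overlaps with these works there, but is proved independently. Index obstructions to commuting perturbations appear in [1]. The argument of Section 4 makes precise, in our setting, the physical principle that integrable systems scatter without diffraction [16]. A related necessity of reflection symmetry is proved in [17] for singular differential operators. We know of no earlier characterization of the group or of the angles of a walk by commuting matrices.

The paper is organized as follows. Section 2 collects preliminaries. Sections 3 and 4 derive the two obstructions. Section 5 describes the symbols which escape both, and Section 6 constructs the algebras. Section 7 treats special cases, and Section 8 contains the conclusions.

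## 2 Preliminaries

Let $\mathcal L_d$ be the ring of complex Laurent polynomials in $x=(x_1,\dots,x_d)$, and let $\mathbb T$ be the unit circle. For $a=\sum a_\gamma x^\gamma$ set $T(a)=(a_{\mu-\lambda})$, where $\lambda,\mu\in(\mathbb Z^+)^d$ and $\mathbb Z^+=\{1,2,\dots\}$. We say that $a$ has *small steps* if its exponents lie in $\{-1,0,1\}^d$.

For $d=1$ we use the following standard facts [4]. The matrix $T(a)T(b)-T(ab)$ has finite support. A compact perturbation of $T(a)$ on $\ell^2$ has essential spectrum $a(\mathbb T)$. If $a$ does not vanish on $\mathbb T$, its index is, up to sign, the winding number of $a$.

Let $\mathcal Q$ be the algebra of the matrices $T(a)+E$, with $a\in\mathcal L_1$ and $E$ of finite support, and let $\mathcal Q_d=\mathcal Q^{\otimes d}$. Equivalently, $A\in\mathcal Q_d$ if $A$ is banded and there is $N$ such that row $\lambda+e_k$ is the translate of row $\lambda$ whenever $\lambda_k>N$. Indeed, each diagonal of such a matrix is a finite sum of products of eventually constant sequences.

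Replacing some tensor factors by their symbols is an algebra homomorphism, which we call a *partial symbol*. Replacing all of them gives the *symbol*. For $d=2$ we write $(x,y)$ for the variables and $A_1(y)$, $A_2(x)$ for the two partial symbols. Thus, for large $j$, the matrix $A$ acts on a sequence $u_iy^j$ as $A_1(y)$ acts on $u$.

Since $\mathcal Q$ is the direct sum of the Toeplitz and the finitely supported matrices, any $A_1(y)$ and $A_2(x)$ with the same symbol come from some $A\in\mathcal Q_2$. Moreover, both vanish exactly when $A$ has finite support.

Throughout, $S$ is a step polynomial. Write
$$S=S_i^-x_i^{-1}+S_i^0+S_i^+x_i,\qquad \phi_i=S_i^-/S_i^+,$$
where $S_i^0,S_i^\pm$ do not involve $x_i$. The involution $\xi_i$ replaces $x_i$ by $\phi_i/x_i$ and fixes the other variables. It preserves $S$. The *group of the walk* is the group $G$ of birational maps generated by $\xi_1,\dots,\xi_d$. Its action on $dx_1\cdots dx_d/(x_1\cdots x_d)$ defines a character $\varepsilon$ with $\varepsilon(\xi_i)=-1$.

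The function $S(e^{u_1},\dots,e^{u_d})$ is coercive and has positive definite Hessian. Hence $S$ has a unique positive critical point $x^*$, which is fixed by $G$. Set
$$h_{ij}=\sum_\gamma p_\gamma\gamma_i\gamma_j(x^*)^\gamma,\qquad \cos\theta_{ij}=-\frac{h_{ij}}{\sqrt{h_{ii}h_{jj}}},\qquad 0<\theta_{ij}<\pi\quad(i\ne j).$$
Differentiation gives
$$\frac{\partial\log\phi_i}{\partial\log x_j}(x^*)=-\frac{2h_{ij}}{h_{ii}}.\tag{1}$$

The first lemma supplies invariant symbols.

**Lemma 1.** *Every $G$-invariant rational function is a quotient of two $G$-invariant Laurent polynomials. The same holds when $S$ has small steps and coefficients in a field $\Bbbk\supset\mathbb C$, provided that all $S_i^\pm$ are nonzero.*

*Proof.* Let $f=p/q$ be invariant, with $p,q$ coprime Laurent polynomials. Let $\Bbbk_i$ be the field of rational functions of the variables other than $x_i$. The fixed field of $\xi_i$ is $\Bbbk_i(S)$, so $f=p_i(S)/q_i(S)$ with coprime polynomials $p_i,q_i$ over $\Bbbk_i$.

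Both fractions are reduced in $\Bbbk_i[x_i^{\pm1}]$. Therefore $p=c_ix_i^{n_i}p_i(S)$ and $q=c_ix_i^{n_i}q_i(S)$, with $c_i\in\Bbbk_i$ and $n_i\in\mathbb Z$. With $n=(n_1,\dots,n_d)$, the polynomials $x^{-n}p$ and $x^{-n}q$ are fixed by every $\xi_i$. ∎

Now let $d=2$ and $\theta=\theta_{12}$, and suppose that $\xi_1\xi_2$ has finite order $m$. Rescaling the variables corresponds to a diagonal similarity that preserves $\mathcal Q_2$, so we may assume $x^*=(1,1)$. Given a positive point $(z_0,z_1)$, define
$$z_{n-1}z_{n+1}=\phi_1(z_n)\ \ (n\text{ odd}),\qquad z_{n-1}z_{n+1}=\phi_2(z_n)\ \ (n\text{ even}).\tag{2}$$
This sequence has period $2m$. Terms of even index are $x$-coordinates and terms of odd index are $y$-coordinates. The points $\zeta_n$ with coordinates $z_n,z_{n+1}$ form the orbit.

**Lemma 2.** *We have $\theta=k\pi/m$ with $k$ coprime to $m$. If $(z_0,z_1)\ne(1,1)$, the cyclic sequence $\log z_n$ has $2k$ sign changes per period, zeros being ignored.*

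*Proof.* By (1), after rescaling the even and the odd terms, the linearization of (2) is $t_{n-1}+t_{n+1}=2\cos\theta\,t_n$. So the derivative of $\xi_1\xi_2$ at $x^*$ is conjugate to a rotation by $2\theta$. An analytic map of finite order is locally conjugate to its derivative at a fixed point. Hence this rotation has order $m$, which proves the first claim.

If $z_n=1$, then $\log z_{n+1}=-\log z_{n-1}\ne0$. The number of sign changes is therefore locally constant on the punctured quadrant, which is connected. Near $(1,1)$ it equals the number of sign changes of $\sin(n\theta+\beta)$ for generic $\beta$, that is, $2k$. ∎

For general $d$, fixing positive values of all the variables except $x_i,x_j$ gives a step polynomial in two variables, which we call a *slice*. If $G$ is finite, every slice has a finite group. Its angle depends continuously on the fixed values and, by Lemma 2, lies in $(\pi/|G|)\mathbb Z$. Thus *all these slices have angle $\theta_{ij}$*.

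## 3 The index obstruction

We begin with one level, where there is no restriction on the bandwidth.

**Theorem 1.** *Let $\mathcal B\subset\mathcal L_1$. There exist compact operators $K_a$ on $\ell^2$ such that the operators $T(a)+K_a$, $a\in\mathcal B$, commute pairwise if and only if $\mathcal B\subset\mathbb C[w]$ for some $w\in\mathcal L_1$. In this case the $K_a$ can be taken with finite support.*

*Proof.* For sufficiency, associate $q(T(w))$ with the symbol $q(w)$.

For necessity, let $\mathcal R$ be the unital algebra generated by $\mathcal B$. We may assume $\mathcal R\ne\mathbb C$. By Lüroth's theorem its field of fractions is $\mathbb C(w)$, for a rational function $w(z)$. Regard the elements of $\mathcal R$ as functions of $w$. The set of all their poles has preimage contained in $\{0,\infty\}$, so it consists of one or two points.

If there is one point, move it to $\infty$ by a Möbius transformation. Then $w\in\mathcal L_1$ and $\mathcal R\subset\mathbb C[w]$, as required.

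If there are two, move them to $0$ and $\infty$. We may then take $w=z^k$ with $k\ge1$, and $\mathcal R\subset\mathbb C[w^{\pm1}]$. Some element of $\mathcal R$ has a pole at both points, so $\mathbb C[w^{\pm1}]$ is a finite $\mathcal R$-module. Since the fields of fractions agree, there is $c\ne0$ with $c\,\mathbb C[w^{\pm1}]\subset\mathcal R$.

Choose a continuous function $u:\mathbb T\to\mathbb T$ of the variable $w$, with winding number one and equal to $1$ at the zeros of $c$ on $\mathbb T$. Both $u-1$ and $\bar u-1$ are uniform limits of elements of $c\,\mathbb C[w^{\pm1}]$. Hence there are $f,g\in\mathcal R$ such that $|fg-1|<1$ on $\mathbb T$ and $f$, as a function of $z$, has winding number $k$.

Let $X,Y$ be polynomials in the given commuting operators with symbols $f,g$. The origin lies in the unbounded component of the complement of the essential spectrum of $XY$. So it is at worst an isolated eigenvalue of finite algebraic multiplicity, and the kernels and cokernels of $(XY)^n$ have bounded dimension. Since $X$ and $Y$ commute, the same is true for $X^n$. But $X^n$ has index $\pm nk$, a contradiction. ∎

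If $a=a_{-1}z^{-1}+a_0+a_1z$ with $a_{-1}a_1\ne0$, then $a\in\mathbb C[w]$ forces $\mathbb C[w]=\mathbb C[a]$. In particular, no further Laurent polynomial can be adjoined to the symmetric symbols of [3], whatever compact corrections are used.

**Corollary 1.** *Let $A,B\in\mathcal Q_d$ commute, and let $A$ have symbol $S$. Then the symbol $R$ of $B$ is $G$-invariant. For $d=2$ the same holds if $A,B$ lie in the norm closure of $\mathcal Q_2$ on $\ell^2$, $R$ is a Laurent polynomial, and $AB-BA$ is compact.*

*Proof.* Take the partial symbols that retain only the $i$th factor, and evaluate the other variables at a point of $\mathbb T^{d-1}$ where $S_i^+S_i^-\ne0$. For $d=2$ this evaluation extends to the norm closure and annihilates compact operators. We obtain commuting compact perturbations of Toeplitz matrices. By Theorem 1, as a function of $x_i$, $R$ is a polynomial in $S$. Since the points considered are Zariski dense, $R$ is fixed by $\xi_i$. ∎

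If $d$ algebraically independent functions are invariant, then $G$ is a group of automorphisms of a finite field extension, so it is finite. In two variables there is a converse, valid for every boundary behaviour.

**Theorem 2.** *Let $S$ be a step polynomial in two variables. The following are equivalent.*

1. *$G$ is finite.*
2. *For every $A\in\mathcal Q_2$ with symbol $S$ there is $B\in\mathcal Q_2$, with symbol algebraically independent of $S$, such that $AB-BA$ has finite support.*
3. *There are $A,B$ in the norm closure of $\mathcal Q_2$ such that $AB-BA$ is compact, $A$ has symbol $S$, and the symbol of $B$ is a Laurent polynomial algebraically independent of $S$.*

*Proof.* Clearly 2 implies 3, and 3 implies 1 by Corollary 1.

Assume 1. By Lemma 1 there is an invariant $R\in\mathcal L_2$ independent of $S$. Invariance under $\xi_1$ gives $R=\sum_k r_k(y)S^k$ with rational $r_k$. The matrix $C_1(y)=\sum_k r_k(y)A_1(y)^k$ has symbol $R$ and commutes with $A_1(y)$, but it may have poles.

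Let $y_0\ne0$ be a pole of some $r_k$. The leading polar part of the identity for $R$ shows that $S(x,y_0)$ satisfies a polynomial equation with constant coefficients, so it is constant. Thus $A_1(y_0)$ is a scalar plus a matrix of finite support, and is annihilated by a nonzero polynomial $q_0$. It follows that $q_0(A_1(y))$ is divisible by $y-y_0$.

Construct $C_2(x)$ in the same way, and let $q$ be a product of high powers of all the polynomials $q_0$ that arise. Then $q(A_1)C_1$ and $q(A_2)C_2$ have Laurent polynomial entries and the same symbol $q(S)R$. They are the partial symbols of some $B\in\mathcal Q_2$, and both partial symbols of $AB-BA$ vanish. ∎

## 4 The obstruction at the corner

We now show that exact commutation restricts the angles. The idea is that a joint eigenvector must involve all the points of an orbit, whereas, if $k>1$ in Lemma 2, the resolvent produces one that omits some of them.

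In the next two lemmas $d=2$, $x^*=(1,1)$, and $A,B\in\mathcal Q_2$ commute and have algebraically independent symbols $S,R$. By Corollary 1, $R$ is invariant and $G$ is finite. Eigenvectors are arbitrary sequences, with no growth condition.

Let $\mathbb F$ be the countable field generated by the entries of $A$ and $B$. A point is *generic* if its coordinates are algebraically independent over $\mathbb F$. The orbit of a generic point consists of $2m$ distinct generic points.

**Lemma 3.** *Let $(x,y)$ be generic and $x'=\phi_1(y)/x$. The solutions of $A_1(y)u=S(x,y)u$ form a line. A nonzero solution satisfies $B_1(y)u=R(x,y)u$ and*
$$u_i=cx^i+c'(x')^i\quad\text{for large }i,\qquad cc'\ne0.$$
*The analogous statement holds for $A_2(x)$.*

*Proof.* Beyond some row $N$ the equations form a recurrence with characteristic roots $x,x'$. So $u$ has the stated form for $i\ge N$. There remain $N$ equations in the $N+1$ unknowns $u_1,\dots,u_{N-1},c,c'$, and a nonzero solution exists.

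A nonzero solution with $c'=0$ exists exactly when a determinant in $\mathbb F(x,y)$ vanishes. If this happened at one generic point, it would happen at all of them. Keeping $y$ fixed and taking $|x|$ small, we would get a bounded eigenvector whose eigenvalue exceeds $\|A_1(y)\|_\infty$ in modulus. This is impossible.

Hence $c'\ne0$ for every nonzero solution, so the solutions form a line. Exchanging $x$ and $x'$ gives $c\ne0$. Finally, $B_1(y)u$ is also a solution, and the proportionality factor can be read off for large $i$. ∎

Fix a generic point, and let $s,r$ be the values of $S,R$ there. Let $Z\subset(\mathbb C\setminus\{0\})^2$ be the set where $S=s$ and $R=r$. Since $s,r$ are algebraically independent over $\mathbb F$, all points of $Z$ are generic. In particular the Jacobian of $(S,R)$ does not vanish on $Z$. So $Z$ is finite and the ideal $(S-s,R-r)$ of $\mathcal L_2$ is radical. For $\zeta=(x,y)$ let $e_\zeta$ be the sequence $(x^iy^j)$.

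**Lemma 4.** *If $A\psi=s\psi$ and $B\psi=r\psi$, then $\psi=\sum_{\zeta\in Z}c_\zeta e_\zeta$ when both indices are large. On each $G$-orbit in $Z$, the coefficients $c_\zeta$ are all zero or all nonzero.*

*Proof.* Let $X,Y$ be the shifts of the two indices. Any element of the ideal $(S-s,R-r)$, evaluated at $(X,Y)$, annihilates $\psi$ when both indices are large enough. Apply this to finitely many generators of the ideal of $Z$ in $\mathbb C[x,y]$. This gives the expansion, say for $i,j>N$.

Let $\zeta=(x,y_0)$ and $\zeta'=(x',y_0)$ be the two points of $Z$ with second coordinate $y_0$. They are exchanged by $\xi_1$. Let $\chi$ be a polynomial whose roots are simple and are the second coordinates of the points of $Z$. For large $j$, the sequence $\chi(Y)\psi$ vanishes when $i>N$ and is annihilated by $A_1(Y)-sI$.

By Lemma 3, $A_1(y_0)-sI$ has no nonzero null vector of finite support. So the first $N$ columns of $A_1(y)-sI$ have an $N\times N$ minor $\delta(y)$ with $\delta(y_0)\ne0$. Cramer's rule gives $\delta(Y)\chi(Y)\psi=0$ for large $j$ and all $i$.

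Put $\chi_0(y)=\chi(y)/(y-y_0)$. Then $\delta(Y)\chi_0(Y)\psi$ has the form $u_iy_0^j$ for large $j$, where $A_1(y_0)u=su$ and
$$u_i=\delta(y_0)\chi_0(y_0)\bigl(c_\zeta x^i+c_{\zeta'}(x')^i\bigr),\qquad i>N.$$
By Lemma 3, $c_\zeta$ and $c_{\zeta'}$ are both zero or both nonzero. The same argument applies to $\xi_2$. ∎

**Proposition 1.** *If some $A\in\mathcal Q_d$ with symbol $S$ is integrable, then $G$ is finite and every $\theta_{ij}$ has the form $\pi/m_{ij}$.*

*Proof.* Finiteness follows from Corollary 1. Fix $i\ne j$. Among $d$ independent symbols, one has nonzero Jacobian with $S$ with respect to $(x_i,x_j)$. Take partial symbols and evaluate the other variables at suitable positive values. This gives two commuting matrices of $\mathcal Q_2$ with independent symbols, the first symbol being a slice with angle $\theta_{ij}$. So we may place ourselves in the setting of Lemmas 3 and 4, and we must prove that $k=1$ in Lemma 2.

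Choose a positive generic point with $s>\|A\|_\infty$, and form the sequence (2). No term equals $1$. Shift the indices so that
$$z_0<1,\qquad z_1,\dots,z_l>1,\qquad z_{l+1}<1.$$

For $1\le n\le l$, the points $\zeta_{n-1}$ and $\zeta_n$ share the coordinate $z_n$. If it is a $y$-coordinate, let $w_n=(u_iz_n^j)$, with $u\neq0$ given by Lemma 3. Otherwise use the analogous sequence for $A_2$. Scaling the $w_n$ one after the other, we obtain
$$w_n=c_{n-1}e_{\zeta_{n-1}}+c_ne_{\zeta_n}+f_n,\qquad c_0c_1\cdots c_l\ne0.$$
Here $f_n$ is supported in a strip, where $i$ is bounded in the first case and $j$ is bounded in the second. Define
$$\psi_0=\sum_{n=0}^lc_ne_{\zeta_n}+\sum_{n=1}^lf_n.$$

We claim that $(A-sI)\psi_0$ and $(B-rI)\psi_0$ are bounded. For large $j$, the sequence $\psi_0$ is the sum of those $w_n$ for which $z_n$ is a $y$-coordinate, and possibly of the end terms $c_0e_{\zeta_0}$ and $c_le_{\zeta_l}$. An end term is left over only if its $y$-coordinate is $z_0$ or $z_{l+1}$, which is less than $1$.

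These $w_n$ are annihilated by both matrices for large $j$. The image of a leftover term vanishes for large $j$ except at finitely many values of $i$, and there it decays with $j$. The argument for large $i$ is symmetric, and the claim follows.

Since $A-sI$ is invertible on $\ell^\infty$, there is a bounded $\eta$ such that $\psi=\psi_0-\eta$ satisfies $A\psi=s\psi$. The sequence $(B-rI)\psi$ is bounded and, by commutativity, is annihilated by $A-sI$. Hence it is zero, and Lemma 4 applies to $\psi$.

A finite combination of the $e_\zeta$ which is bounded for large $i,j$ involves no point having a coordinate of modulus greater than $1$. Indeed, each term can be isolated by a polynomial in the shifts. So $\psi$ and $\psi_0$ have the same coefficients at all such points.

In particular $\psi$ has a nonzero coefficient at $\zeta_0$, and therefore at every point of the orbit. It follows that every point of the orbit with a coordinate greater than $1$ is among $\zeta_0,\dots,\zeta_l$. The sequence $\log z_n$ thus has only two sign changes per period, and $k=1$. ∎

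## 5 Structure of the symbol

In this section $G$ is finite and all the angles have the form $\pi/m_{ij}$. We show that $S$ is built from simple pieces, starting with two variables.

**Lemma 5.** *Let $d=2$ and $\theta=\pi/m$. If $m=2$, one of $\phi_1,\phi_2$ is constant. If $m\ge3$, neither is constant and one of the following holds.*

- *Monomial case: $\phi_1=c_1y^a$ and $\phi_2=c_2x^b$, with $(a,b)\in\{(1,1),(1,2),(2,1)\}$.*
- *Exceptional case: after possibly exchanging the variables, and possibly replacing both by their reciprocals,*
$$S=\kappa\Bigl[\Bigl(1+\frac cy\Bigr)\Bigl(x+\frac{b(y+c)}x\Bigr)+\frac\nu y\Bigr]+\kappa_0,\qquad \kappa,b,c>0.\tag{3}$$

*Proof.* By Lemma 2, $\xi_1\xi_2$ has order $m$. If $m=2$, commutativity gives $\phi_1(\phi_2(x)/y)=\phi_1(y)$, so one of the two functions is constant. Let $m\ge3$. Neither function is constant, by (1).

*Step 1: exponents.* Let $a_+,b_+$ be the exponents of the leading terms of $\phi_1,\phi_2$ at infinity, and $a_-,b_-$ those at zero. Start (2) from $(\tau^{t_0},\tau^{t_1})$, with $t_0,t_1$ rationally independent, and let $\tau\to\infty$. Then $z_n$ has order $\tau^{t_n}$ with $t_n\neq0$, and
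$$t_{n-1}+t_{n+1}=a_\pm t_n\ \ (n\text{ odd}),\qquad t_{n-1}+t_{n+1}=b_\pm t_n\ \ (n\text{ even}),$$
the sign being that of $t_n$. By Lemma 2, a period consists of one run of positive terms and one run of negative terms.

If $(a_+,b_+)=(1,1)$, iteration shows that the positive run has length $3$. If $(a_+,b_+)$ is $(1,2)$ or $(2,1)$, it has length $4$. The pair $(2,2)$ would place the steps in a half-plane.

In the remaining cases one exponent is nonpositive, say $a_+\le0$. A positive term of odd index then has a negative neighbour, so the run has length at most $3$. For $t_1=1$ and small $t_0<0$ it has length at most $2$.

The same statements hold for negative runs, and the two lengths add up to $2m\ge6$. Up to the allowed symmetries, therefore, either $a_\pm=b_\pm=1$ or $(a_+,b_+)=(1,2)$.

*Step 2: poles of an invariant.* By Lemma 1 there is an invariant $R\in\mathcal L_2$ independent of $S$. Let $\Pi$ be the set of its poles on the generic level curve of $S$, that is, among the places of $\mathbb C(x,y)$ over $\mathbb C(S)$. This set is nonempty and $G$-stable.

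At a place of $\Pi$, the vector $(t,t')=-(\operatorname{ord}x,\operatorname{ord}y)$ is nonzero. Since $S$ is finite there, this vector is an outer normal to an edge of the Newton polygon of $S$. We will use the following property, together with its analogue for $t=0$.

(∗) *If $t'=0$, the value $y_0$ of $y$ is a common root of $S_1^+$ and $S_1^-$, and $\Pi$ contains a place where $x=0$ and $y=y_0$.*

Indeed, $x$ has a zero or a pole, so $y_0$ is a root of $S_1^-$ or of $S_1^+$. Since $\Pi$ is stable, $x'=\phi_1/x$ also has a zero or a pole. In the identity
$$S_1^+(x+x')=S-S_1^0=S_1^-(1/x+1/x')$$
the middle term is finite and nonzero. So one of $x,x'$ has a zero and the other a pole, which proves (∗).

*Step 3: the case $a_\pm=b_\pm=1$.* Here $p_{1,1}=p_{-1,-1}=0$, and the functions
$$\frac{\phi_1}y=\frac{p_{-1,1}y+p_{-1,0}}{p_{1,0}y+p_{1,-1}},\qquad \frac{\phi_2}x=\frac{p_{1,-1}x+p_{0,-1}}{p_{0,1}x+p_{-1,1}}$$
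have finite nonzero limits at $0$ and $\infty$. Either three of these six weights are positive and both fractions are constant, or all six are positive.

In the latter case the normals are $\pm(1,1),\pm(1,0),\pm(0,1)$. The involutions exchange $\pm(1,1)$ with $\pm(1,0)$ and with $\pm(0,1)$. So $\Pi$ contains places with $t'=0$ and places with $t=0$. By (∗), both fractions are again constant.

*Step 4: the case $(a_+,b_+)=(1,2)$.* Here $p_{1,1}=p_{0,1}=0$, while $p_{1,0},p_{-1,1},p_{1,-1}$ are positive. Since $S_2^+$ is a monomial, no place of $\Pi$ has $t=0$. Also, $\xi_2$ exchanges the normals $(1,2)$ and $(1,0)$.

Suppose $p_{-1,-1}>0$. The other normals are $(-1,0)$ and $(0,-1)$, so some place of $\Pi$ has $t'=0$. By (∗), the unique root $-c$ of $S_1^+$ is a root of $S_1^-$, and $\Pi$ contains a place where $(x,y)=(0,-c)$. Since $\phi_2(0)$ is the product of the two roots of $S_1^-$, the map $\xi_2$ sends $y=-c$ to the other root. By (∗) this root is also $-c$, and we obtain (3).

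Suppose $p_{-1,-1}=0$. At least one of $p_{-1,0},p_{0,-1}$ is positive. They are not both positive, since the runs would have lengths $4$ and $3$, whose sum is odd.

If only $p_{0,-1}$ is positive, the other normals are $(-2,-1)$ and $(0,-1)$, and $\xi_1$ exchanges them. As $S_1^-$ is a monomial, $t'=0$ is excluded too. Then $\Pi$ is empty, a contradiction.

If only $p_{-1,0}$ is positive, the normals are $\pm(1,2)$ and $\pm(1,0)$, and $\xi_2$ exchanges them in pairs. So some place has $t'=0$, and (∗) gives $\phi_1=c_1y$, $\phi_2=c_2x^2$. ∎

In (3) we have
$$\phi_1=b(y+c),\qquad \phi_2=c^2+\frac\nu b\,x+\frac cb\,x^2,\tag{4}$$
and we call $y$ the *special* variable. The case that occurs and the special variable are determined by the exponents $a_\pm,b_\pm$, hence by the set of steps. So they are the same for all slices in a given pair of variables.

For general $d$, write $j\to i$ if $\phi_i$ depends on $x_j$. If $m_{ij}\ge3$, both arrows are present, and we call $ij$ an *edge*, monomial or exceptional. If $m_{ij}=2$, the product $\partial_j\phi_i\cdot\partial_i\phi_j$ vanishes on every slice, so at most one arrow is present. Such an arrow is called *one-way*. The edges form a forest, because $(h_{ij})$ is positive definite and $\cos\theta_{ij}\ge1/2$ on edges.

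We need three simple facts.

- (F1) If $\phi_j$ does not depend on certain variables other than $x_j$, then $\xi_j$ fixes all the coefficients of $S$ with respect to those variables.
- (F2) If $k\to j$, a function fixed by $\xi_j$ and independent of $x_k$ is independent of $x_j$. To see this, differentiate the invariance relation with respect to $x_k$.
- (F3) If $j\to i$ is one-way and $k\to j$, then $k\to i$. Indeed, $\xi_j$ fixes $\phi_i$ by (F1), and (F2) applies.

**Lemma 6.** *Let $x,y,z$ be three variables such that $xy$ and $yz$ are edges and $x\not\to z$. Then $yz$ is monomial. Moreover, either $xy$ is monomial and $z\not\to x$, or $xy$ is exceptional, $x$ is its special variable, and $z\to x$.*

*Proof.* Fix positive values of the other variables. Suppose that $yz$ is exceptional. Taking reciprocals of all variables if needed, it has the form (3), with parameters depending on $x$. By (4), the function $\phi_z$ determines $b$ and $c$, so these two are constant. If $z$ is special, then $\phi_y=b(z+c)$ does not depend on $x$, a contradiction.

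So $y$ is special. Then $\phi_y=c^2+\nu(x)z/b+cz^2/b$, and the coefficient of $y$ in $S$ is $\kappa(x)b/z$. There is no value of $x$ at which $\phi_y$ vanishes for all $z$.

This excludes three possibilities for the edge $xy$. If it is monomial, or is the reciprocal of (3), then $\phi_y$ vanishes at $x=0$. If it has the form (3) with $x$ special, then $\phi_y$ vanishes at the root of $\kappa(x)$.

The last possibility is the form (3) with $y$ special. Then $\kappa=\kappa_1/x$, and the coefficient of $1/x$ in $S$ has a double root in $y$, for every $z>0$. But this coefficient equals
$$\kappa_1(1+c/y)\bigl(z+b(y+c)/z\bigr)+\nu_1/y+\kappa_2$$
with constants $\nu_1,\kappa_2$. Its discriminant is asymptotic to $\kappa_1^2z^2$ as $z\to\infty$, a contradiction. Hence $yz$ is monomial, and $\phi_y=\beta(x)z^{a}$ with $a\ge1$.

By (F1), $\xi_z$ fixes $\phi_x$. If $xy$ is monomial, the coefficient of the monomial $\phi_x$ is fixed by $\xi_z$ and independent of $y$. By (F2) it is independent of $z$.

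If $xy$ is exceptional, we may assume that it has the form (3), with parameters depending on $z$. Suppose that $y$ is special. By (4), both $c^2$ and $c/b$ are proportional to $z^{a}$. So $bc$ is constant and $b$ is not. Since $\phi_x=by+bc$, the function $b(z)$ is fixed by $\xi_z$, contrary to (F2).

Thus $x$ is special and $\phi_y=b(x+c)$. Now $c$ is constant and $b$ is proportional to $z^{a}$, so $\phi_x$ depends on $z$ by (4). ∎

Every path of two edges satisfies the hypothesis in at least one direction. We deduce the following.

- (C1) A special variable lies on only one edge.
- (C2) If $e$ is special for the edge $ey$, and $yz$ is another edge, then $z\to e$.
- (C3) If $ik$ and $kj$ are distinct edges and $j\to i$, then $i$ is special.

We can now name the pieces. Let $S$ have small steps in $n$ variables, coefficients in a field $\Bbbk\supset\mathbb C$, and all $S_j^\pm$ nonzero. We call $S$ a *Weyl block* if
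$$\phi_j=c_j\prod_{k\ne j}x_k^{-C_{jk}},\qquad c_j\in\Bbbk,$$
where $C$ is an indecomposable Cartan matrix of finite type; $n=1$ is allowed. After a rescaling over the algebraic closure, the $\xi_j$ are the simple reflections of the Weyl group, and the exponent of $x_k$ is the $k$th fundamental weight $\omega_k$.

We call $S$ an *exceptional block* if $n\ge2$ and $S=t_1+\dots+t_{n+1}+\kappa_0$, where
$$t_k=\frac{q_kx_k}{x_{k-1}}\ \ (k<n),\qquad t_n=\frac{q_n(x_n+c)}{x_{n-1}},\qquad t_{n+1}=\frac{c(t_1+\dots+t_n)+\nu}{x_n}.\tag{5}$$
Here $x_0=1$, the parameters lie in $\Bbbk$, and $q_k,c\ne0$. A *block* is a Weyl block, an exceptional block, or the polynomial obtained from the latter by taking reciprocals of all variables.

**Proposition 2.** *There is a nonempty set $J$ of variables with the following properties. The functions $\phi_k$, $k\notin J$, depend only on the remaining variables $x'$, and define a group $G'$ acting on them. As a polynomial in $x_J$, $S$ is a block over the fixed field $\Bbbk=\mathbb C(x')^{G'}$.*

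*Proof.* Let $J$ be a strongly connected component of the directed graph from which no arrow leaves. This gives the first property. By (F1), the coefficients of $S$ with respect to $x_J$ lie in $\Bbbk$.

First we show that *every one-way arrow within $J$ ends at a special variable*. Suppose that such an arrow ends at $i$. Among the one-way arrows $j\to i$ within $J$, choose one for which the directed distance from $i$ to $j$ is least. Let $k\ne i$ precede $j$ on a shortest path.

By (F3) we have $k\to i$, and by minimality $ik$ is an edge. If $k\to j$ were one-way, (F3) would give $i\to j$. So $kj$ is an edge, and $i$ is special by (C3).

If $J$ has no special variable, all its arrows therefore belong to monomial edges. By (1), the corresponding matrix $C$ is $(2h_{jk}/h_{jj})$, which is of finite type. So $S$ is a Weyl block.

Now let $e\in J$ be special, let $y$ be its neighbour, and put $J'=J\setminus\{e\}$. By (C1), $y$ is not special. Let $U$ be the set of $j\in J'$ with $j\to e$. It contains $y$.

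If $j\in U$ and $k\to j$ with $k\in J'$, then $k\in U$. For $j\ne y$ this is (F3). For $j=y$, the pair $ky$ is an edge and (C2) applies. Strong connectivity gives $U=J'$.

A second special variable $e'\in J$ would satisfy $e'\to e$ and, by the same argument, $e\to e'$. This is excluded by (C1). So $J'$ is a tree of monomial edges without one-way arrows, and among its functions $\phi_j$ only $\phi_y$ depends on $x_e$.

Taking reciprocals if needed, write the edge in the form (3). Since $\phi_y=b(x_e+c)$ is a monomial in $x_{J'}$, the parameter $c$ does not depend on $x_{J'}$. The function $\kappa b=x_yS_e^+$ is independent of $x_y$, and by (F1) it is fixed by $\xi_j$ for $j\in J'\setminus\{y\}$. Applying (F2) along the tree shows that it is independent of $x_{J'}$. Hence so is $S_y^-=\kappa b(x_e+c)^2/x_e$.

The exponents of $S$ with respect to $x_{J'}$ are stable under the irreducible Weyl group of $J'$. We have just shown that $-\omega_y$ is the only one with negative $y$-coordinate. Every nonzero orbit spans the space and sums to zero, so it contains a weight with negative $y$-coordinate. Thus the nonzero exponents form the orbit of $-\omega_y$.

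Suppose that $J'$ is not a simply laced path starting at $y$. Then it contains a subdiagram of type $B_r$ or $C_r$ with $r\ge2$, or $D_r$ with $r\ge3$, in which $y$ corresponds to the root $\epsilon_1-\epsilon_2$. For this subdiagram the orbit of $-\omega_y=-\epsilon_1$ contains $\epsilon_2$, whose $y$-coordinate is also $-1$. This is a contradiction.

Number the path so that $y=n-1$ and $e=n$. The orbit consists of the monomials $x_1,x_2/x_1,\dots,x_{n-1}/x_{n-2},1/x_{n-1}$. Applying $\xi_{n-1},\dots,\xi_1$ in turn to the term $S_y^-/x_{n-1}$ gives
$$S=(1+c/x_n)(t_1+\dots+t_n)+f(x_n),$$
with $t_k$ as in (5). Since $S_e^+=\kappa b/x_y$, we have $f=\nu/x_n+\kappa_0$. So $S$ is an exceptional block. ∎

## 6 The algebras

We first treat a Weyl block or an exceptional block in $n$ variables over $\Bbbk$. For $v\in\mathbb R^n$, let $\deg_vf$ be the maximum of $v\cdot\gamma$ over the exponents $\gamma$ of a Laurent polynomial $f$. For a set $I$ of indices, let $G_I$ be generated by the $\xi_i$, $i\in I$. We write $\lambda_I\ge1$ if $\lambda_i\ge1$ for all $i\in I$.

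**Lemma 7.** *The group $G$ is finite, and the following hold.*

1. *All the functions $g(x_j)$, $g\in G$, are Laurent polynomials.*
2. *If $1\ne g\in G_I$, there is a nonzero $v\ge0$, supported in $I$, with $\deg_vg(x_j)\le0$ for all $j$.*
3. *There is $v$ with $\deg_v\phi_j<2v_j$ for all $j$.*

*Proof.* For a Weyl block, finiteness and 1 are clear. For 2, choose $i\in I$ such that $g^{-1}$ sends the $i$th simple root to a negative root, and take $v=e_i$. For 3, solve $Cv=(1,\dots,1)^T$.

For an exceptional block, (5) gives
$$x_j=\frac{t_1\cdots t_j}{q_1\cdots q_j}\ \ (j<n),\qquad x_n=\frac{t_1\cdots t_n}{q_1\cdots q_n}-c,$$
$$\frac{t_1\cdots t_{n+1}}{q_1\cdots q_n}=c(t_1+\dots+t_{n+1})+\nu.$$
The last relation is symmetric, so permutations of the $t_k$ act on $\Bbbk(x)$. The transposition of $t_j$ and $t_{j+1}$ fixes $S$ and all the variables except $x_j$, hence it is $\xi_j$. Therefore $G$ is the symmetric group, and 1 follows.

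For 2, let $g(t_k)=t_{\pi(k)}$. If $\pi(n+1)=n+1$, choose $i<n$ such that $i+1$ precedes $i$ in the list $\pi(1),\dots,\pi(n)$. Then $i\in I$. For $v=e_i$, the degrees of $t_i,t_{i+1}$ are $1,-1$, and the other $t_k$ with $k\le n$ have degree $0$. So all the partial products have nonpositive degree.

If $\pi(n+1)=l\le n$, then $l,\dots,n\in I$. For $v=e_l+\dots+e_n$, only $t_l$ has positive degree, and it does not occur in any $g(x_j)$.

For 3, choose $v$ so that $\deg_vt_1>\dots>\deg_vt_n>0$. Then $\deg_vt_{n+1}<0$, and $\deg_v\xi_j(x_j)<v_j$ for every $j$. ∎

**Proposition 3.** *For every block there is a unital $\Bbbk$-algebra homomorphism $P$ from the invariant Laurent polynomials to $\Bbbk\otimes\mathcal Q_n$. The matrix $P(a)$ has symbol $a$, and $P(a)=T(a)$ if $a$ has small steps. For a Weyl block or an exceptional block,*
$$P(a)_{\lambda\mu}=[x^\mu]\ a\sum_{g\in G}\varepsilon(g)\,g(x^\lambda),\tag{6}$$
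*where $[x^\mu]$ extracts a coefficient.*

*Proof.* Consider first a Weyl or exceptional block. For $\lambda\in\mathbb Z^n$ with $\lambda_I\ge1$, define the Laurent polynomial
$$\psi^I_\lambda=\sum_{g\in G_I}\varepsilon(g)\,g(x^\lambda).$$
By Lemma 7(2), its only monomial with exponent $\mu_I\ge1$ is $x^\lambda$.

Let $F\ne0$ be a Laurent polynomial with $\xi_jF=-F$ for all $j\in I$. Writing $F=\sum_kf_kx_j^k$, we have $f_0=0$ and $f_{-k}=-f_k\phi_j^k$ for $k>0$. With $v$ as in Lemma 7(3), any monomial of $F$ of maximal degree therefore has exponent $\mu_I\ge1$. Consequently such polynomials are determined by their coefficients with $\mu_I\ge1$, and the $\psi^I_\mu$ form a basis of the space they constitute.

For invariant $a$ we thus have finite expansions
$$a\,\psi^I_\lambda=\sum_{\mu_I\ge1}b^I_{\lambda\mu}\psi^I_\mu,\qquad b^I_{\lambda\mu}=[x^\mu]\,a\psi^I_\lambda.\tag{7}$$
When $I$ contains all the indices, $b^I$ is the matrix (6). Since it represents multiplication by $a$, the map $P$ is a homomorphism.

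If $a$ has small steps, then $a\psi^I_\lambda=\sum_\gamma a_\gamma\psi^I_{\lambda+\gamma}$ for this $I$, where an alternating sum whose exponent has a zero coordinate vanishes. Hence $P(a)=T(a)$.

It remains to show that $P(a)$ is quasi-Toeplitz. Each $b^I$ is invariant under translation of the indices outside $I$. We prove by induction on $I$ that it is banded, the case $I=\emptyset$ being clear.

Let $N$ bound the bandwidths of the matrices $b^{I\setminus\{k\}}$, $k\in I$. If $\lambda_k>N$, the expansion (7) for $I\setminus\{k\}$ involves only exponents with $\mu_I\ge1$. Summing it with signs over the cosets of $G_{I\setminus\{k\}}$ in $G_I$ shows that row $\lambda$ of $b^I$ equals row $\lambda$ of $b^{I\setminus\{k\}}$. The remaining rows are finitely many up to translation, and each has finite support. So $b^I$ is banded.

The same equality of rows shows that $P(a)$ is translation invariant in the $k$th index when $\lambda_k$ is large, and agrees with $T(a)$ when all indices are large. Thus $P(a)\in\Bbbk\otimes\mathcal Q_n$, with symbol $a$.

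Finally, for the reciprocal of an exceptional block, apply the construction to $a(x^{-1})$ and transpose the result. ∎

For $\alpha\in\mathbb C^d$, let $T_\alpha(S)$ be the matrix obtained from $S$ by replacing each monomial with a Kronecker product, according to the rules
$$x_k\mapsto T(z),\qquad 1\mapsto I,\qquad x_k^{-1}\mapsto T(z^{-1})+\alpha_ke_1e_1^T.$$
If the weights sum to one, $T_0(S)=T(S)$ describes the killed walk. For $\alpha=(1,\dots,1)$ we obtain the stochastic matrix of the walk in which a coordinate that would leave the orthant stays at its boundary value.

The preceding results combine into the main theorem.

**Theorem 3.** *Let $S$ be a step polynomial in $d$ variables. The following are equivalent.*

1. *Some $A\in\mathcal Q_d$ with symbol $S$ is integrable.*
2. *$G$ is finite, and every $\theta_{ij}$ has the form $\pi/m_{ij}$ with $m_{ij}$ an integer.*
3. *There is an algebra $\mathcal A\subset\mathcal L_d$ of transcendence degree $d$, containing $S$, and for every $\alpha\in\mathbb C^d$ there is a homomorphism $P_\alpha:\mathcal A\to\mathcal Q_d$, such that $P_\alpha(a)$ has symbol $a$ and $P_\alpha(S)=T_\alpha(S)$.*

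*In 3, one can choose $\mathcal A$ so that its field of fractions is the field of all $G$-invariant rational functions.*

*Proof.* Clearly 3 implies 1, and 1 implies 2 by Proposition 1. Assume 2.

We construct $\mathcal A$ and $P_0$ by induction on $d$, starting from $\mathcal A=\mathbb C$ for $d=0$. We require in addition that $\mathcal A$ consist of invariants, have the stated field of fractions, and contain every invariant $a$ with small steps, with $P_0(a)=T(a)$.

Take $J$, $G'$ and $\Bbbk$ from Proposition 2. The step polynomial $S(x',x_J^*)$ has group $G'$, and its angles are among those of $S$. By induction it has an algebra $\mathcal A'$, with field of fractions $\Bbbk$, and a homomorphism $P'$. Let $P_J$ be given by Proposition 3, and set
$$\mathcal A=\{a\in\Bbbk[x_J^{\pm1}]^{G_J}:\ P_J(a)\in\mathcal A'\otimes\mathcal Q_{|J|}\},\qquad P_0=(P'\otimes\mathrm{id})\circ P_J.$$
Then $\mathcal A$ is an algebra of $G$-invariant Laurent polynomials containing $\mathcal A'$, and $P_0$ is a homomorphism that preserves symbols.

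If $a$ is invariant and has small steps, its coefficients with respect to $x_J$ are $G'$-invariant and have small steps. So $a\in\mathcal A$ and $P_0(a)=T(a)$.

Any $a\in\Bbbk[x_J^{\pm1}]^{G_J}$ belongs to $\mathcal A$ after multiplication by a nonzero element of $\mathcal A'$, because $P_J(a)$ has only finitely many distinct entries. By Lemma 1 over $\Bbbk$, the field of fractions of $\mathcal A$ is $\Bbbk(x_J)^{G_J}=\mathbb C(x)^G$. It has transcendence degree $d$, since $G$ is finite. This completes the induction.

To introduce the parameters, put $D=I-\beta T(z)$ for $\beta\in\mathbb C$. This matrix is invertible in the algebra of matrices whose columns have finite support. Direct multiplication gives
$$D^{-1}T(z)D=T(z),\qquad D^{-1}T(z^{-1})D=T(z^{-1})+\beta e_1e_1^T.$$
Since $T(z)$ and $T(z^{-1})$ generate $\mathcal Q$, conjugation by $D$ is an endomorphism $\tau_\beta$ of $\mathcal Q$ that preserves symbols. We take $P_\alpha=(\tau_{\alpha_1}\otimes\dots\otimes\tau_{\alpha_d})\circ P_0$. ∎

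### 6.1 Computing matrix functions

In (6), the term $g=1$ is the Toeplitz matrix $T(a)$, and the other terms play the role of the Hankel correction. For $d=1$ and $S=z+z^{-1}$, the entries are $a_{\mu-\lambda}-a_{\mu+\lambda}$. Applying $\tau_\alpha$ gives the matrices $P_\alpha(a)$ of [3].

In general, the induction splits the variables into successive blocks. With a block $J$ associate the function
$$x_J^{-\mu_J}\sum_{g\in G_J}\varepsilon(g)\,g(x_J^{\lambda_J}).$$
For the reciprocal of an exceptional block, use $x_J^{\lambda_J}\sum_{g\in G_J}\varepsilon(g)\,g(x_J^{-\mu_J})$ instead. Let $\Psi_{\lambda\mu}$ be the product of these functions over all blocks.

Each factor is a Laurent polynomial in $x_J$. The denominators of its coefficients are products of finitely many fixed polynomials in the variables of the blocks on which it depends. Choose a torus $|x_i|=\rho_i$ on which none of these polynomials vanishes. Integrating one block at a time shows that $P_0(a)_{\lambda\mu}$ is the mean of $a\Psi_{\lambda\mu}$ on this torus.

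Under condition 2 of Theorem 3, we obtain for every polynomial $f$, and by passage to the limit for every entire function $f$,
$$f(T(S))_{\lambda\mu}=\frac1{(2\pi\mathrm i)^d}\oint f(S(x))\,\Psi_{\lambda\mu}(x)\,\frac{dx_1\cdots dx_d}{x_1\cdots x_d}.$$
As in the symmetric case, the matrix function is obtained from a scalar one.

## 7 Some special cases

In the quarter plane, Lemma 5 and Section 6 make the criterion explicit. We allow rescaling and exchanging the variables, taking reciprocals of both, multiplying $S$ by a positive constant, and changing its constant term. Up to these operations, the step polynomials of integrable matrices are the following.

| Angle | Step polynomial |
|---|---|
| $\pi/2$ | any $S$ with $S(x,y)=S(x^{-1},y)$ |
| $\pi/3$ | $\kappa_1(x+y/x+1/y)+\kappa_2(1/x+x/y+y)$, with $\kappa_1,\kappa_2\ge0$ not both zero |
| $\pi/4$ | $x+y/x+x/y+1/x$ |
| $\pi/3$ | $(1+1/y)\bigl(x+(1+y)/x\bigr)+\nu/y$, with $\nu\ge0$ |

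The first line is the symmetric situation of [3]. The second contains the symbol of two queues in tandem. The last is a family found in [15] in the classification of groups of order six. Its group does not act by monomial maps. With $t_1,t_2,t_3$ as in (5), a matrix commuting with $T(S)$ is given by (6) for $a=t_1t_2+t_1t_3+t_2t_3$.

The Kreweras symbol $S=1/x+1/y+xy$ has a group of order six and angle $2\pi/3$. For $A=T(S)$ one finds
$$AA^T-A^TA=-\,e_1e_1^T\otimes e_1e_1^T.$$
So a single entry separates $A$ from integrability. Nevertheless, by Theorem 3, no matrix of $\mathcal Q_2$ with this symbol is integrable. The same conclusion holds for the Gessel symbol $x+1/x+xy+1/(xy)$, whose group has order eight and whose angle is $3\pi/4$.

The Kreweras example also shows that Theorem 3 needs corrections of finite range. By [9], the essential spectrum of $A$ is the union of the spectra of its partial symbols on $\mathbb T$. This union is $S(\mathbb T^2)$, a filled deltoid, whose complement is connected. The Brown–Douglas–Fillmore theorem [8] states that an operator with compact self-commutator and no nonzero Fredholm indices is a compact perturbation of a normal operator. Hence some compact perturbation of $A$ commutes with its adjoint, whose symbol is independent of $S$.

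## 8 Conclusions

For nearest-neighbour walks with nonnegative weights and steps not contained in a half-space, we have determined which symbols admit an integrable banded QT matrix. There are two obstructions. The Fredholm index along the faces forces the group of the walk to be finite, and diffraction at the corners forces the angles to be of the form $\pi/m$. When neither is present, the killed and the coordinatewise reflected walks belong to explicit commutative algebras that extend the symmetric construction of [3].

Theorem 3 decides whether an integrable boundary behaviour exists, but it does not list all such behaviours. That question, and the case of longer steps with two or more levels, are not treated here.
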